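# A Short Proof That Convex Two-Layer ReLU Networks Approximate the NTK Margin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of *NTK with Convex Two-Layer ReLU Networks*: the margin of a convex two-layer ReLU network with Gaussian orientations is a $(1\pm\varepsilon)$-approximation of the separation margin $\gamma$ of the neural tangent kernel (NTK). We prove it with one separating hyperplane and Hoeffding's inequality. The hyperplane places the finite margin between averages of independent bounded variables, which gives the expectation bound and both tail bounds at once. For $n$ points and failure probability $\delta$, the sufficient width drops from $O((\varepsilon\delta\gamma)^{-2}\ln(n/\varepsilon))$ to $2(\varepsilon\gamma)^{-2}\ln((n+1)/\delta)$. We also give short proofs for the resulting gradient descent algorithm and for the two accompanying data examples: 1) the quadratic width lower bound on the circle; 2) the separation of convex and standard networks on the hypercube.

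## 1 INTRODUCTION

A basic question in the theory of neural networks is how wide a network must be to behave like its infinite width limit, which is described by the NTK (Jacot et al., 2018). For classification with two-layer ReLU networks, the answer is usually expressed through a separation margin $\gamma$. Since $\gamma$ is defined by optimizing over functions on $\mathbb R^d$, it is not obvious how to compute it. (Anonymous, n.d., Theorem 6.2) showed that it suffices to sample finitely many neurons, freeze their activations, and maximize the margin $\gamma_V$ of the resulting convex network. Our purpose is to give a simpler proof of this theorem.

**Related work** (Ji and Telgarsky, 2020) bounded the width needed for gradient descent by roughly $\gamma^{-8}\log n$, and (Munteanu et al., 2022) reduced this to $O(\gamma^{-2}\log n)$. Both evaluate an infinite width separator at the sampled neurons and apply Hoeffding's inequality. This bounds $\gamma_V$ from below, and we reuse that argument.

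The upper bound is the difficult direction, because the optimal finite weights depend on the whole sample. The only earlier proof that we know is that of (Anonymous, n.d., Appendix E). It partitions $\mathbb R^d$ into activation cones and groups samples by how often they hit each cone. It then cuts the cones into pieces of prescribed conditional probability and uses Bayes' theorem to assemble all finite optima into one separator. This yields $\mathbb E\gamma_V\le\gamma$. A further Markov-type argument derives the upper tail from the mean and the lower tail, at the cost of a factor $\delta^{-2}$ in the width. We replace all these steps by a single probability vector on the data points, chosen before sampling.

The ingredients are classical. Evaluating a sampled problem at a solution of the population problem is a standard device in stochastic programming (Mak et al., 1999); see (Shapiro, 2008) for minimax problems. Margin duality appears in (Ji and Telgarsky, 2020, Section 5) for a margin $\gamma_1$ defined by a Hilbert norm constraint, where it gives $\gamma\ge\gamma_1^2$. We dualize the pointwise constraint that defines $\gamma$ itself. Duality has also been used to compare sampled and full models by (Celentano et al., 2021) for interpolation and by (Kim and Pilanci, 2024) for regularized regression.

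## 2 PRELIMINARIES ON NETWORKS AND MARGINS

**Convex two-layer ReLU networks** The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$. A convex network of width $m$ has orientations $V=(v_1,\dots,v_m)$ and weights $W=(w_1,\dots,w_m)$, all in $\mathbb R^d$. It computes

$$f(V,W,x)=\frac1m\sum_{j=1}^m\langle w_j,x\rangle\,\mathbf 1[\langle v_j,x\rangle>0].$$

A standard network computes $f_S(x)=\frac1m\sum_j a_j\max\{\langle w_j,x\rangle,0\}$ with $a_j\in\{-1,1\}$.

**Separation margins** Set

$$\phi_i(z)=y_ix_i\,\mathbf 1[\langle z,x_i\rangle>0],$$

so that $\|\phi_i(z)\|\le1$. Let $\mathcal F$ be the set of measurable maps from $\mathbb R^d$ to its Euclidean unit ball. With $z\sim\mathcal N(0,I_d)$, the infinite and finite width margins are

$$\gamma=\sup_{u\in\mathcal F}\min_{i\in[n]}\mathbb E\langle u(z),\phi_i(z)\rangle,\qquad
\gamma_V=\max_{\|w_1\|,\dots,\|w_m\|\le1}\ \min_{i\in[n]}\frac1m\sum_{j=1}^m\langle w_j,\phi_i(v_j)\rangle .$$

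We read $h/\|h\|$ as $0$ wherever $h=0$.

**Tools** The main theorem uses two textbook facts.

- *Separation.* If $A,A'\subseteq\mathbb R^n$ are nonempty, convex and disjoint, then some $p\ne0$ satisfies $\langle p,a\rangle\le\langle p,b\rangle$ for all $a\in A$ and $b\in A'$.
- *Hoeffding's inequality* (Hoeffding, 1963). If $S$ is the average of $m$ independent variables in $[-1,1]$ and $t>0$, then each of the events $S\ge\mathbb ES+t$ and $S\le\mathbb ES-t$ has probability at most $e^{-mt^2/2}$.

The circle example also uses the inequality of (Paley and Zygmund, 1932): if $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\Pr[Y\ge\mathbb EY/2]\ge(\mathbb EY)^2/(4\mathbb EY^2)$.

### 2.1 CONTRIBUTIONS AND ROADMAP

1) In Section 3 we obtain the margin approximation theorem, with a better width bound, from one two-sided inequality. This is our main contribution.

2) In Section 4 we complete the approximation algorithm by analyzing gradient descent directly.

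3) In Section 5 we treat the circle and the hypercube.

The proofs are in Appendices A, B and C, respectively. Appendix A does not depend on the other two.

## 3 APPROXIMATION OF THE SEPARATION MARGIN

**Theorem 3.1.** *Let $v_1,\dots,v_m$ be i.i.d. standard Gaussians. For all $m\ge1$ and $t>0$,*

$$\mathbb E\gamma_V\le\gamma\qquad\text{and}\qquad\Pr[|\gamma_V-\gamma|>t]\le(n+1)e^{-mt^2/2}.$$

*In particular, if $\gamma,\varepsilon>0$, $0<\delta\le1$ and $m\ge2(\varepsilon\gamma)^{-2}\ln((n+1)/\delta)$, then $(1-\varepsilon)\gamma\le\gamma_V\le(1+\varepsilon)\gamma$ with probability at least $1-\delta$.*

The idea is to bound the minimum over the data points by a weighted average. For a fixed average, every neuron can be optimized separately, so the neurons contribute independently. The separating hyperplane supplies averaging weights for which the expected contribution is at most $\gamma$.

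**Comparison with the original statement** (Anonymous, n.d., Theorem 6.2) asserts the same expectation bound, and the same approximation for $0<\delta\le\varepsilon$ and

$$m\ge c\,(\varepsilon\delta\gamma)^{-2}\ln(n/\varepsilon).$$

Theorem 3.1 gives this with $c=4$. Indeed, let $\varepsilon\le1$ and $N=n/\varepsilon\ge2$. Then $n+1\le N^2$ and $2\ln N\ge1$, so

$$\ln\frac{n+1}{\delta}\le2\ln N+\delta^{-2}-1\le2\delta^{-2}\ln N.$$

The condition $N\ge2$ is automatic for $n\ge2$. For a single point, the original statement implicitly needs $\ln N$ to stay away from zero. Otherwise $\delta=1/2$ and $\varepsilon\uparrow1$ would permit $m=1$, where $\gamma=1/2$ but $\gamma_V\in\{0,1\}$.

## 4 COMPUTING THE MARGIN BY GRADIENT DESCENT

(Anonymous, n.d., Section 6) computes $\gamma_V$ by minimizing the logistic loss

$$L(W)=\sum_{i=1}^n\ln\big(1+e^{-y_if(V,W,x_i)}\big)$$

over weights of norm at most $B$, and refers to standard analyses for convergence in $O(B^2)$ steps. We bound the margin directly by the perceptron argument of (Novikoff, 1962). Let $\Pi_B$ shorten every weight vector of norm above $B$ to norm $B$. Starting from $W_0=0$, iterate

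$$W_{t+1}=\Pi_B\Big(W_t-\frac m{Q_t}\nabla L(W_t)\Big),\qquad Q_t=\sum_{i=1}^n\frac1{1+e^{y_if(V,W_t,x_i)}}.$$

Normalized steps are common in margin maximization, and the quantity $Q_t/n$ is also used by (Ji and Telgarsky, 2020).

**Lemma 4.1.** *For any $V$ and $B>0$, let $T=\lceil3B^2\rceil$ and $\hat\gamma=\max_{0\le t<T}\min_iy_if(V,W_t/B,x_i)$. Then*

$$\gamma_V-\ln(4n)/B\le\hat\gamma\le\gamma_V.$$

Thus $B\ge\ln(4n)/(\varepsilon\gamma_V)$, the radius in the original analysis, gives $\hat\gamma\ge(1-\varepsilon)\gamma_V$. Halving the additive error repeatedly removes the need to know either margin in advance.

**Corollary 4.2.** *Let $\gamma>0$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that takes only the data, $\varepsilon$ and $\delta$ as input and, with probability at least $1-\delta$, returns a $(1\pm\varepsilon)$-approximation of $\gamma$ within*

$$O\Big(nd\,(\varepsilon\gamma)^{-4}\ln^2(4n)\ln\frac{2n}{\varepsilon\gamma\delta}\Big)$$

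*operations on real numbers.*

## 5 THE TWO DATA EXAMPLES

**The alternating circle** Let $n$ be divisible by $4$, and set $x_k=(\cos(2\pi k/n),\sin(2\pi k/n))$ and $y_k=(-1)^k$. (Munteanu et al., 2022) showed that one natural separator needs quadratic width on these data. (Anonymous, n.d., Theorem 7.2) extended this to every separator fixed before sampling, using variance estimates and a tail lower bound of Feller. We argue instead that the output of a narrow network varies too little around the circle to keep changing sign.

**Theorem 5.1.** *The alternating circle has margin $\gamma=1/(n\cos(\pi/n))$. Let $v_1,\dots,v_m$ be i.i.d. standard Gaussians with $m\le10^{-8}\gamma^{-2}$. For every fixed $u\in\mathcal F$ there is an index $k$ such that*

$$\Pr\Big[\frac1m\sum_{j=1}^m\langle u(v_j),\phi_k(v_j)\rangle\le0\Big]\ge\frac1{300}.$$

**The 3-dimensional hypercube** Take the points $x\in\{-1,1\}^3$ with labels $y_x=x_1x_2x_3$. Scaling them to unit norm affects none of the following claims, which are those of (Anonymous, n.d., Theorem 7.3). The first is due to (Munteanu et al., 2022). We keep the original cancellation idea for the second, and use four neurons instead of eight for the third.

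**Theorem 5.2.** *For these data, (1) $\gamma=0$, (2) every standard network misclassifies some point, and (3) a convex network of width four classifies every point correctly.*

## 6 CONCLUSION

A single probability vector on the data bounds the margin of every finite convex network by an average over its neurons. This reduces the margin approximation theorem to Hoeffding's inequality and makes the width logarithmic in $1/\delta$. The proof uses only independent sampling and $\|\phi_i\|\le1$, so it applies unchanged to other bounded features and other distributions of the orientations.

## REFERENCES

Anonymous. NTK with convex two-layer ReLU networks. Manuscript, n.d.

M. Celentano, T. Misiakiewicz, and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

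A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020. arXiv:1909.12292.

S. Kim and M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024. arXiv:2402.03625.

W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff. Bounding the width of neural networks via coupled initialization – a worst case analysis. *ICML*, 2022. arXiv:2206.12802.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

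R. E. A. C. Paley and A. Zygmund. On some series of functions, (3). *Proceedings of the Cambridge Philosophical Society*, 28, 1932.

A. Shapiro. Asymptotics of minimax stochastic programs. *Statistics & Probability Letters*, 78, 2008.

## A APPROXIMATION OF THE SEPARATION MARGIN

*Proof of Theorem 3.1.* For $u\in\mathcal F$, define $a(u)\in\mathbb R^n$ by $a_i(u)=\mathbb E\langle u(z),\phi_i(z)\rangle$. These vectors form a convex set, which misses the orthant $(\gamma,\infty)^n$ by the definition of $\gamma$. Hence some $p\ne0$ satisfies $\langle p,a(u)\rangle\le\langle p,b\rangle$ for all $u\in\mathcal F$ and all $b$ in the orthant. Letting $b_i\to\infty$ shows $p_i\ge0$, so we may normalize $\sum_ip_i=1$. Put $h=\sum_ip_i\phi_i$. Taking $u=h/\|h\|$ and $b\to(\gamma,\dots,\gamma)$ gives

$$\mathbb E\|h(z)\|\le\gamma.\tag{1}$$

For every $V$ and every $u\in\mathcal F$,

$$\min_{i\in[n]}\frac1m\sum_{j=1}^m\langle u(v_j),\phi_i(v_j)\rangle\ \le\ \gamma_V\ \le\ \frac1m\sum_{j=1}^m\|h(v_j)\|.\tag{2}$$

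For the left inequality, choose $w_j=u(v_j)$. For the right one, bound the minimum in the definition of $\gamma_V$ by the $p$-weighted average $\frac1m\sum_j\langle w_j,h(v_j)\rangle$ and use $\|w_j\|\le1$. Together, (1) and (2) give $\mathbb E\gamma_V\le\gamma$.

Now fix $0<s<t$ and choose $u$ with $\min_ia_i(u)\ge\gamma-s$. Inequality (2) contains $n+1$ averages, each of $m$ independent variables in $[-1,1]$. Those on the left have mean at least $\gamma-s$, and the one on the right has mean at most $\gamma$. If $|\gamma_V-\gamma|>t$, then an average on the left is below $\gamma-t$ or the one on the right is above $\gamma+t$. By Hoeffding's inequality, this has probability at most $(n+1)e^{-m(t-s)^2/2}$. Let $s\to0$. The last claim is the case $t=\varepsilon\gamma$. $\square$

## B COMPUTING THE MARGIN BY GRADIENT DESCENT

*Proof of Lemma 4.1.* The upper bound holds because $W_t/B$ is feasible for $\gamma_V$. For the lower bound, put $\tau=B\gamma_V-\ln(4n)$. If $\tau\le0$, then $W_0$ suffices, so assume $\tau>0$.

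Use the inner product $\langle W,W'\rangle=\frac1m\sum_j\langle w_j,w'_j\rangle$ and its norm. The matrices $\Phi_i=(\phi_i(v_j))_{j\in[m]}$ have norm at most $1$, and $y_if(V,W,x_i)=\langle W,\Phi_i\rangle$. Let $U$ be $B$ times a maximizer for $\gamma_V$.

Suppose that at step $t$ the values $b_i=\langle W_t,\Phi_i\rangle$ satisfy $\min_ib_i<\tau$. Then $Q_t\ge1/(1+e^\tau)\ge e^{-\tau}/2$. The numbers $q_i=1/(Q_t(1+e^{b_i}))$ sum to one, and the update is $W_{t+1}=\Pi_B(W_t+D)$ with $D=\sum_iq_i\Phi_i$. Since $b_i\le\ln(1/(q_iQ_t))$ and the entropy of $q$ is at most $\ln n$,

$$\langle W_t,D\rangle=\sum_iq_ib_i\le\ln n+\ln(1/Q_t)\le B\gamma_V-\ln2\le\langle U,D\rangle-\ln2.$$

Moreover, $\|D\|\le1$, and $\Pi_B$ is the projection onto a convex set containing $U$. Therefore

$$\|W_{t+1}-U\|^2\le\|W_t-U\|^2-2\ln2+1<\|W_t-U\|^2-\tfrac13.$$

As $\|W_0-U\|^2\le B^2$, this cannot hold for all $t<T$. Hence some iterate has $\min_ib_i\ge\tau$. $\square$

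*Proof of Corollary 4.2.* For $\alpha=1/2,1/4,\dots$, sample $m=\lceil2\alpha^{-2}\ln((n+1)/(\alpha\delta))\rceil$ orientations and compute $\hat\gamma$ with $B=\ln(4n)/\alpha$. Return $\hat\gamma$ as soon as $\hat\gamma\ge3\alpha/\varepsilon$.

By Theorem 3.1 and Lemma 4.1, every round satisfies $\gamma-2\alpha\le\hat\gamma\le\gamma+\alpha$, except with total probability at most $\sum_\alpha\alpha\delta=\delta$. On this event, stopping implies $\varepsilon\gamma\ge3\alpha-\varepsilon\alpha\ge2\alpha$, so $|\hat\gamma-\gamma|\le\varepsilon\gamma$. The algorithm stops at the latest when $\alpha\le\varepsilon\gamma/5$. A round costs $O(ndmB^2)$ operations, and summing over the rounds gives the bound. $\square$

## C THE TWO DATA EXAMPLES

### C.1 THE ALTERNATING CIRCLE

*Proof of Theorem 5.1.* Indices are taken modulo $n$. We ignore orientations orthogonal to a data point, which form a null set. Every other orientation activates $n/2$ consecutive points, one from each antipodal pair.

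**The margin** Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/n}$ and $h=\frac1n\sum_k\phi_k$. Summing a geometric series with $n/2$ even gives

$$\|h(z)\|=\frac{|1-(-\omega)^{n/2}|}{n|1+\omega|}=\frac1{n\cos(\pi/n)}.$$

For any $u\in\mathcal F$, the numbers $\mathbb E\langle u(z),\phi_k(z)\rangle$ have average at most this value, with equality for $u=h/\|h\|$. For that choice they are all equal, by rotation invariance and the identities $\phi_{k+1}(\omega z)=-\omega\phi_k(z)$ and $h(\omega z)=-\omega h(z)$. This proves the formula for $\gamma$. In particular, the assumption on $m$ implies $\sqrt m\le10^{-4}n$.

**Random signs** Fix $u\in\mathcal F$ and set

$$F_k=\sum_{j=1}^m\langle u(v_j),x_k\rangle\,\mathbf 1[\langle v_j,x_k\rangle>0].$$

Let $K$ be an independent uniform index. It suffices to show $\Pr[y_KF_K\le0]\ge1/300$, since some fixed index then satisfies the same bound.

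Write $v_j=\sigma_jz_j$ with independent standard Gaussians $z_j$ and independent uniform signs $\sigma_j$. We prove the bound conditionally on all $z_j$. Put $r_j^2=\|u(z_j)\|^2+\|u(-z_j)\|^2$. If all $r_j$ vanish, then $F_K=0$ and we are done. Otherwise multiply $u$ by a positive constant so that $\sum_jr_j^2=1$. This changes no sign, and the constraint $\|u\|\le1$ is not used again.

**The output varies slowly** Around the circle, a neuron with weight $w$ varies by at most $2\|w\|$ on its active half and has two jumps of size at most $\|w\|$. Hence $\sum_k|F_{k+1}-F_k|\le4\sum_jr_j\le4\sqrt m$. By Markov's inequality,

$$\Pr[|F_{K+1}-F_K|\ge1/8]\le32\sqrt m/n\le0.0032.\tag{3}$$

**The output is often large** Exactly one of $\pm z_j$ activates $x_k$. Call it $z_{kj}$, and put $c_{kj}=\langle u(z_{kj}),x_k\rangle$ and $A_k=\sum_jc_{kj}^2\le1$. On each active half, the values $\langle w,x_k\rangle^2$ sum to $n\|w\|^2/4$ for every $w$. Thus $\sum_kc_{kj}^2=nr_j^2/4$ and $\mathbb EA_K=1/4$.

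Obtain $F'$ by resampling the signs, and let $D=F_K-F'_K$. Given $K=k$, we have $D=\sum_j\xi_jc_{kj}$, where the $\xi_j$ are independent and each is a difference of two independent fair bits. They are symmetric with $\mathbb E\xi_j^2=\mathbb E\xi_j^4=1/2$. Therefore

$$\mathbb ED^2=\tfrac12\mathbb EA_K=\tfrac18,\qquad\mathbb ED^4\le\tfrac34\mathbb EA_K^2\le\tfrac3{16}.$$

The Paley–Zygmund inequality for $D^2$ gives $\Pr[|D|\ge1/4]\ge1/48$. Since $F_K$ and $F'_K$ have the same distribution,

$$\Pr[|F_K|\ge1/8]\ge1/96.\tag{4}$$

If $|F_K|\ge1/8>|F_{K+1}-F_K|$, then $F_K$ and $F_{K+1}$ have the same sign, so one of the two points is misclassified. Both indices are uniform. By (3) and (4),

$$\Pr[y_KF_K\le0]\ge\tfrac12\big(\tfrac1{96}-0.0032\big)>\tfrac1{300}.\qquad\square$$

### C.2 THE 3-DIMENSIONAL HYPERCUBE

*Proof of Theorem 5.2.* The vector $y_xx$ is unchanged when $x$ is replaced by $-x$, and almost every $z$ activates exactly one of these two points. Hence, almost everywhere,

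$$\sum_xy_xx\,\mathbf 1[\langle z,x\rangle>0]=\frac12\sum_xy_xx=0.$$

For every $u\in\mathcal F$, the eight margins therefore sum to zero. This gives $\gamma\le0$, and $u=0$ shows $\gamma=0$.

Taking the inner product with $z$ gives $\sum_xy_x\max\{\langle z,x\rangle,0\}=0$ for almost every $z$, and then for every $z$ by continuity. Thus every standard network satisfies $\sum_xy_xf_S(x)=0$, so $y_xf_S(x)\le0$ for some $x$.

Finally, for each $(a,b)\in\{-1,1\}^2$ take a neuron with orientation $(a,b,0)$ and weight $(0,0,ab)$. A point $x$ activates only the neuron with $(a,b)=(x_1,x_2)$. The output is $x_1x_2x_3/4=y_x/4$. $\square$
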